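# Gaussian belief propagation solvers beyond diagonal dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (GaBP) is known to solve a nonsymmetric linear system when the matrix is generalized diagonally dominant. We prove convergence under a strictly weaker condition that takes signs into account. Skew-Hermitian couplings may be counted with reduced weights, provided that the remaining entries are multiplied by an explicit factor. For every choice of weights, this factor is the smallest possible. For example, two skew couplings per row may be arbitrarily large at the price of a factor two. The result holds for complex matrices, for totally asynchronous schedules, and for two-layer generalized GaBP. As an application, we determine exactly the cell Péclet numbers for which GaBP solves the constant-coefficient five-point convection–diffusion problem on every square grid.

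## 1 Introduction

Consider a sparse linear system

$$\mathbf A\mathbf x=\mathbf b,\qquad \mathbf A\in\mathbb C^{N\times N}.\tag{1}$$

GaBP solves (1) by passing the corrections of Gaussian elimination along the edges of the graph of $\mathbf A$ [11]. On a tree it is a direct method. On a graph with loops it is an iteration, and one would like to tell from the entries of $\mathbf A$ whether it converges.

For symmetric matrices, Weiss and Freeman [15] proved convergence under diagonal dominance. Malioutov, Johnson and Willsky [8] weakened this to walk-summability, and Moallemi and Van Roy [9] treated the equivalent condition of convex decomposability. Fanaskov [4, Theorem 2.2] removed the symmetry assumption, proving convergence when $A_{ii}\ne0$ and

$$\rho(|\mathbf R|)<1,\qquad |R|_{ij}=(1-\delta_{ij})\,|A_{ij}|/|A_{ii}|.\tag{2}$$

Cai, Zhang and Fu [2] obtained the same class of matrices, and [16] bounds the rate within it.

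For symmetric models there are further criteria, including exact ones in terms of the limiting precision messages [7, 12], and conditions for block models [6, 13]. For the scalar solver on general nonsymmetric matrices, we know of no earlier condition on the entries that is weaker than (2).

Condition (2) sees only moduli. It therefore fails when the skew-symmetric part is large, as in convection-dominated problems. Our contributions are:

- a convergence condition that contains (2) and allows $\rho(|\mathbf R|)$ to be arbitrarily large (Theorem 2.1);
- a proof that the factor in this condition is optimal for every choice of weights (Theorem 2.2);
- the same guarantee for two-layer generalized GaBP (Theorem 3.1);
- a necessary and sufficient condition for convection-dominated constant stencils in every dimension $d\ge2$ (Theorem 4.1).

Section 2 treats GaBP, Section 3 its generalized version, and Section 4 convection–diffusion. Section 5 summarizes the results and their limits. The proofs are in Appendices A–E.

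## 2 Gaussian belief propagation

### 2.1 Update rules and schedules

Let $G$ be the undirected graph in which distinct $i,j$ are adjacent if $A_{ij}\ne0$ or $A_{ji}\ne0$. Write $\mathcal N(j)$ for the neighbours of $j$. The message from $j$ to $i$ is a pair $(\Lambda_{ji},m_{ji})$, initially zero, with update rule

$$
\begin{gathered}
p_{ji}=A_{jj}+\sum_{k\in\mathcal N(j)\setminus i}\Lambda_{kj},\qquad \zeta_{ji}=-\frac{A_{ij}}{p_{ji}},\\
\Lambda_{ji}=\zeta_{ji}A_{ji},\qquad m_{ji}=\zeta_{ji}\Big(b_j+\sum_{k\in\mathcal N(j)\setminus i}m_{kj}\Big).
\end{gathered}\tag{3}
$$

We call $p_{ji}$ a pivot. The estimate of the solution is

$$x_i=\frac1{P_i}\Big(b_i+\sum_{j\in\mathcal N(i)}m_{ji}\Big),\qquad P_i=A_{ii}+\sum_{j\in\mathcal N(i)}\Lambda_{ji}.\tag{4}$$

These are the rules of [4], where $\zeta_{ji}$ is denoted by $\widetilde\Lambda_{ji}$.

At each step, a schedule recomputes some messages from possibly outdated incoming pairs. It is *admissible* if every message is updated infinitely often and the times from which the inputs are taken tend to infinity. This is the totally asynchronous model of [1]. It includes the parallel, or flood, schedule and the sequential Algorithm 1 of [4] in any vertex order.

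Initial messages have *depth* zero. An updated message has depth one plus the least depth of its inputs, with $\min\emptyset=\infty$. Under an admissible schedule the depths tend to infinity. After $n$ flood steps or sequential sweeps they are at least $n$.

We say that *GaBP converges* for $\mathbf A$ if $\mathbf A$ is invertible and there is $\vartheta<1$ with the following property. For every $\mathbf b$ and every admissible schedule, no denominator vanishes, and estimates formed from messages of depth at least $n$ differ from $\mathbf A^{-1}\mathbf b$ by $O(\vartheta^n)$. The implied constant may depend on $\mathbf A$, $\mathbf b$ and the schedule.

A *scaling* replaces $(\mathbf A,\mathbf b)$ by $(\mathbf{UAV},\mathbf{Ub})$, with $\mathbf U,\mathbf V$ diagonal and invertible. It multiplies $\Lambda_{ji}$, $m_{ji}$, $x_i$ by $U_{ii}V_{ii}$, $U_{ii}$, $V_{ii}^{-1}$, respectively, so it does not affect convergence.

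### 2.2 Skew couplings from the elimination perspective

Eliminating $x_j$ adds $-A_{ij}A_{ji}/p_{ji}$ to $A_{ii}$. For real entries and a positive pivot, a symmetric pair lowers the diagonal, while a skew-symmetric pair raises it. Condition (2) charges both equally. This suggests counting a skew pair with a weight $\xi\ge0$ that may be less than one.

The price of doing so is described by the functions

$$f(y)=\frac{y^2}{y^2+(1-y)^2},\qquad g(y)=\frac{y(1-y)}{y^2+(1-y)^2},\qquad X_\xi=f+\xi g.$$

For $\xi_1,\dots,\xi_\nu\ge0$, define

$$\Gamma(\xi_1,\dots,\xi_\nu)=\sup\left\{\frac{1-\sum_kX_{\xi_k}(y_k)}{1-\sum_ky_k}\ :\ y_k\ge0,\ \sum_ky_k<1\right\}.\tag{5}$$

Then $1\le\Gamma\le\infty$, the empty list gives $\Gamma=1$, and deleting an argument does not increase $\Gamma$.

### 2.3 GaBP without diagonal dominance

Write $\mathbf H=(\mathbf A+\mathbf A^*)/2$ and $\mathbf S=(\mathbf A-\mathbf A^*)/2$. Sums over $j$ below run over neighbours of $i$.

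**Theorem 2.1.** *Choose a set $\mathcal F$ of edges, called marked, with weights $\xi_{ij}=\xi_{ji}\ge0$. Let $\gamma_i$ be the value of $\Gamma$ on the weights of the marked edges at $i$, and assume that every $\gamma_i$ is finite. Suppose that, after some scaling, every $i$ satisfies*

$$
\operatorname{Re}A_{ii}>\sum_{j:\,ij\in\mathcal F}\Big(\xi_{ij}|S_{ij}|+\sqrt{1+\xi_{ij}^2}\,|H_{ij}|\Big)
+\gamma_i\max\Big\{\sum_{j:\,ij\notin\mathcal F}|A_{ij}|,\ \sum_{j:\,ij\notin\mathcal F}|A_{ji}|\Big\}.\tag{6}
$$

*Then GaBP converges for $\mathbf A$.*

The marks, weights and scaling are used only in the analysis; the algorithm is unchanged. The walk expansion used in [4, 8] need not converge under (6), so Appendix A gives a different argument. Appendix B proves the following converse.

**Theorem 2.2.** *Let $\xi_1,\dots,\xi_\nu\ge0$ and $0\le\gamma<\Gamma(\xi_1,\dots,\xi_\nu)$. There is a real invertible matrix such that:*

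1. *every vertex meets exactly $\nu$ marked edges, with weights $\xi_1,\dots,\xi_\nu$;*
2. *inequality (6) holds with $\gamma$ in place of every $\gamma_i$;*
3. *for some $\mathbf b$, the estimates are unbounded under both the flood schedule and a sequential two-colour schedule.*

The factor is explicit for a large family of weights, as shown in Appendix C.

**Proposition 2.3.** *(a) We have $\Gamma(0)=(1+\sqrt2)/2$ and $\Gamma(0,0)=2$.*

*(b) Let $t_1,\dots,t_\nu\in(0,1)$ satisfy $\sum_k(1-t_k)=2$, with the smallest value occurring at least twice. Put*

$$\gamma=2\,\frac{\sum_k(1-t_k^2)/t_k}{\sum_k(1-t_k^4)/t_k},\qquad \xi_k=\frac{\gamma(1+t_k^2)^2-2(1-t_k^2)}{4t_k},\qquad\theta_k=\frac{1-t_k}2.\tag{7}$$

*Then $\xi_k\ge0$, $\sum_kX_{\xi_k}(\theta_k)=1$, and $\Gamma(\xi_1,\dots,\xi_\nu)=\gamma$.*

Equal $t_k$ give the weight $\xi=1-2/\nu$ and the factor $2/(1+\xi^2)$. The ratio $(\nu-2)/\nu$ is familiar as the axis ratio of the elliptical $\ell^1$ spectrum of the $\nu$-regular tree [5].

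**Corollary 2.4.** *Every matrix satisfying (2) satisfies the hypothesis of Theorem 2.1 with $\mathcal F=\emptyset$.*

*Proof.* Scale the diagonal to one. The vectors $\mathbf v=(\mathbf I-|\mathbf R|)^{-1}\mathbf 1$ and $\mathbf u=(\mathbf I-|\mathbf R|^T)^{-1}\mathbf 1$ are positive. The matrix $\operatorname{diag}(\mathbf u)\mathbf A\operatorname{diag}(\mathbf v)$ is strictly diagonally dominant by rows and by columns, which is (6). ∎

**Corollary 2.5.** *Let $\mathcal F$ be a union of vertex-disjoint paths and cycles. GaBP converges if*

$$\operatorname{Re}A_{ii}>\sum_{j:\,ij\in\mathcal F}|H_{ij}|+2\max\Big\{\sum_{j:\,ij\notin\mathcal F}|A_{ij}|,\ \sum_{j:\,ij\notin\mathcal F}|A_{ji}|\Big\}\quad\text{for all }i.$$

*The constant $2$ cannot be lowered.*

*Proof.* Take all weights zero and apply Theorems 2.1 and 2.2 with Proposition 2.3(a). ∎

Here the skew-Hermitian part on $\mathcal F$ is unrestricted, so $\rho(|\mathbf R|)$ can be arbitrarily large.

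## 3 Generalized GaBP solvers

We consider the two-layer region graphs of [4] with disjoint small regions. A vertex in no small region is treated as a small region with one parent, which does not change the algorithm. Thus we assume that:

- the small regions $l$ partition the vertices;
- each large region $L$ is a union of small regions, its children;
- every edge between different small regions lies in exactly one large region.

Line GaBP is an example.

For a child $l$ of $L$, put $\bar l=L\setminus l$. The message from $L$ to $l$ is

$$
\begin{gathered}
\mathbf M=\mathbf A_{\bar l\bar l}+\bigoplus_{l'\subset\bar l}\ \sum_{L'\ne L}\boldsymbol\Lambda_{L'l'},\qquad \mathbf Z=-\mathbf A_{l\bar l}\mathbf M^{-1},\\
\boldsymbol\Lambda_{Ll}=\mathbf Z\mathbf A_{\bar ll},\qquad \mathbf m_{Ll}=\mathbf Z\Big(\mathbf b_{l'}+\sum_{L'\ne L}\mathbf m_{L'l'}\Big)_{l'\subset\bar l},
\end{gathered}\tag{8}
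$$

where $L'$ runs over the parents of $l'$. The estimate on $L$ solves the system $(\mathbf A_{LL},\mathbf b_L)$ with these corrections added on all children. By the Schur complement formula, this is Algorithm 2 of [4]. Initialization, schedules, depth and convergence are defined as before.

**Theorem 3.1.** *Under the hypothesis of Theorem 2.1, generalized GaBP converges for every region graph of the above form.*

In [4] this is obtained under (2), and under a block-norm analogue of (2) that we do not claim to contain. The proof is in Appendix D.

## 4 Convection–diffusion examples

Discretize $-\epsilon\Delta u+\boldsymbol\beta\cdot\nabla u+cu$, with constant coefficients, $\epsilon>0$ and $c\ge0$, by central differences. Use Dirichlet conditions on a grid with $n^d$ inner points and spacing $h$. After multiplication by $h^2/\epsilon$, the diagonal is $D=2d+ch^2/\epsilon$. The off-diagonal entries in direction $k$ are $-1\pm\mathrm{Pe}_k$, where $\mathrm{Pe}_k=\beta_kh/(2\epsilon)$. We fix the stencil and let $n$ vary.

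Put $a_k=|\mathrm{Pe}_k^2-1|^{1/2}$. A standard diagonal similarity (compare [3]) gives both entries in direction $k$ the modulus $a_k$. They form a symmetric pair if $|\mathrm{Pe}_k|<1$ and a skew pair if $|\mathrm{Pe}_k|>1$. If $|\mathrm{Pe}_k|=1$, one entry is zero and the other can be made arbitrarily small. Consequently,

$$\rho(|\mathbf R|)=\frac2D\sum_ka_k\cos\frac\pi{n+1},$$

and (2) holds for all $n$ exactly when $D\ge2\sum_ka_k$.

### 4.1 Strong convection in every direction

**Theorem 4.1.** *Let $d\ge2$ and $|\mathrm{Pe}_k|>1$ for all $k$. Let $\sigma>2\max_ka_k$ be the unique number for which*

$$t_k=\sqrt{\frac{\sigma-2a_k}{\sigma+2a_k}}\qquad\text{satisfy}\qquad\sum_{k=1}^dt_k=d-1.$$

*GaBP converges for every $n$ if and only if*

$$D\ge D_*:=2\sum_{k=1}^da_kt_k.$$

*If $D<D_*$, then for every sufficiently large $n$ there is a right-hand side for which both flood and red–black GaBP give unbounded estimates.*

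The proof is in Appendix E. Sufficiency comes from Theorem 2.1, so that theorem is exact on this whole family of stencils.

For $D_*\le D<2\sum_ka_k$, GaBP converges on all grids, while Jacobi and lexicographic Gauss–Seidel diverge on large ones. Indeed, their spectral radii are $\rho(|\mathbf R|)$ and its square [10, ch. 4].

### 4.2 The five-point stencil

**Corollary 4.2.** *Let $d=2$ and $c=0$. If $\min_k|\mathrm{Pe}_k|\le\sqrt2$, GaBP converges for every $n$, however large the other Péclet number is. Otherwise it converges for every $n$ if and only if $D_*\le4$.*

*Proof.* Suppose $|\mathrm{Pe}_2|\le\sqrt2$, so that $a_2\le1$. If $|\mathrm{Pe}_1|\le1$, then (2) holds. Otherwise apply the similarity above and mark all edges in direction 1.

If $a_2=0$, the unmarked entries can be made small, and Corollary 2.5 applies. If $a_2>0$, scale rows and columns by $\sin(\pi i_2/(n+1))$, where $i_2$ is the second grid index. The condition of Corollary 2.5 becomes $4>4a_2\cos(\pi/(n+1))$, which holds.

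The last assertion is Theorem 4.1. ∎

Two flow directions illustrate the gain.

| Flow | Range given by (2) | Exact range |
|---|---|---|
| Along a grid line, $\mathrm{Pe}_2=0$ | $\lvert\mathrm{Pe}_1\rvert\le\sqrt2$ | all $\mathrm{Pe}_1$ |
| Diagonal, $\mathrm{Pe}_2=\mathrm{Pe}_1$ | $\lvert\mathrm{Pe}_1\rvert\le\sqrt2$ | $\lvert\mathrm{Pe}_1\rvert\le\sqrt5$ |

## 5 Conclusions

Generalized diagonal dominance is the unmarked case of a family of convergence conditions for GaBP. The function $\Gamma$ gives the optimal factor for each member of the family. The same conditions cover asynchronous and two-layer solvers, and they are exact for convection-dominated constant stencils.

Condition (6) need not be necessary for an individual matrix, and we do not claim that the coefficient of $|H_{ij}|$ is optimal. The results are asymptotic. They do not give a mesh-independent rate, and an ill-conditioned scaling may permit large transient errors.

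# Appendices

## A Convergence of GaBP

This appendix proves Theorem 2.1. We use computation trees [15] and reduce the convergence of the means to a bound for a non-backtracking matrix, as in [9]. Shifting a precision message by a share of the diagonal also has precedents in [9, 16]. The main work is the construction of a contracting norm in Sections A.3 and A.4.

Assume that the scaling has been performed. On a marked edge, let $r_{ij}=c_{ij}$ be its summand in (6). On an unmarked edge, put $r_{ij}=\gamma_i|A_{ij}|$ and $c_{ij}=\gamma_i|A_{ji}|$. For some $\delta>0$,

$$\operatorname{Re}A_{ii}\ge\delta+\max\Big\{\sum_jr_{ij},\sum_jc_{ij}\Big\}.\tag{A.1}$$

Since $|H_{ij}|\le(r_{ij}+c_{ij})/2$, it follows that

$$\operatorname{Re}A_{ii}\ge\delta+\sum_{j\ne i}|H_{ij}|.\tag{A.2}$$

### A.1 Precision messages

Take a finite or countable graph with a map to $G$ that sends the neighbours of each vertex injectively to neighbours of its image. Copy the entries of $\mathbf A$ to its vertices and edges. We call the resulting matrix an *unwrapping* of $\mathbf A$. Let $K$ bound the absolute row and column sums of $\mathbf A$.

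**Proposition A.1.** *Assume only (A.2). Every unwrapping $\mathbf B$ is invertible on $\ell^2$, with $\|\mathbf B^{-1}\|\le1/\delta$. Row $u$ of $\mathbf B^{-1}$ is determined by the ball of radius $n$ about $u$, up to an error that decays geometrically in $n$, with constants depending only on $K,\delta$.*

*Moreover, no pivot vanishes. As the depth grows, $p_{ji},\zeta_{ji},\Lambda_{ji}$ tend to a solution of their equations in (3) that does not depend on the schedule.*

*Proof.* We have $\|\mathbf B\|\le K$, and (A.2) gives $\operatorname{Re}\langle\mathbf B\mathbf v,\mathbf v\rangle\ge\delta\|\mathbf v\|^2$. With $\omega=\delta/K^2$,

$$\|\mathbf I-\omega\mathbf B\|^2\le1-\delta^2/K^2,\qquad \mathbf B^{-1}=\omega\sum_{k\ge0}(\mathbf I-\omega\mathbf B)^k.$$

In row $u$, the terms with $k\le n$ involve only the ball of radius $n$. This proves the first part.

The computation tree of an updated message from $j$ to $i$ consists of a copy of $j$ joined to the trees of its inputs. Initial messages have empty trees. Its matrix is an unwrapping, and elimination from the leaves shows that $p_{ji}$ is its Schur complement at the root. Thus $p_{ji}\ne0$, and $1/p_{ji}$ is the root entry of the inverse.

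All such trees for messages of depth greater than $n$ agree within distance $n$ of the root. Hence $1/p_{ji}$ converges. By (3), so do $\zeta_{ji}$, $\Lambda_{ji}$ and $p_{ji}$. ∎

In particular, $\mathbf A$ is invertible.

From $A_{ji}=2H_{ji}-\overline{A_{ij}}$ we obtain $\Lambda_{ji}=2\zeta_{ji}H_{ji}+|\zeta_{ji}|^2\overline{p_{ji}}$. The expression $\Lambda_{ji}=-A_{ij}A_{ji}/p_{ji}$ is symmetric in the two matrix entries. Therefore, for both $\alpha=|A_{ij}|$ and $\alpha=|A_{ji}|$,

$$\operatorname{Re}\Lambda_{ji}\ge\zeta^2\operatorname{Re}p_{ji}-2|H_{ij}|\zeta,\qquad\zeta=\alpha/|p_{ji}|.\tag{A.3}$$

**Proposition A.2.** *Under (A.1), the following bounds hold at every update and in the limit:*

$$\operatorname{Re}\Lambda_{ji}\ge-\min(r_{ij},c_{ij}),\qquad \operatorname{Re}p_{ji}\ge\delta+\max(r_{ji},c_{ji}),\qquad\operatorname{Re}P_i\ge\delta.$$

*On unmarked edges, $|\Lambda_{ji}|\le\min(|A_{ij}|,|A_{ji}|)$.*

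*Proof.* The first bound holds initially. If it holds for the inputs, then (A.1) gives the other two.

On a marked edge, the right side of (A.3) is then at least

$$-|H_{ij}|^2/\operatorname{Re}p_{ji}\ge-|H_{ij}|\ge-r_{ij}.$$

On an unmarked edge, $|p_{ji}|>\max(|A_{ij}|,|A_{ji}|)$, which gives the last assertion and hence the first bound. Induction on time completes the proof. ∎

### A.2 Error messages

Let $\mathbf A\mathbf x^\star=\mathbf b$, and associate with each message the error

$$e_{ji}=m_{ji}-\Lambda_{ji}x_i^\star+A_{ij}x_j^\star.$$

The $j$-th equation of the system gives

$$b_j+\sum_{k\ne i}m_{kj}=p_{ji}x_j^\star+A_{ji}x_i^\star+\sum_{k\ne i}e_{kj}.$$

Substituting in (3), and arguing in the same way for (4), we obtain

$$e_{ji}=\zeta_{ji}\sum_{k\in\mathcal N(j)\setminus i}e_{kj},\qquad x_i-x_i^\star=\frac1{P_i}\sum_je_{ji}.\tag{A.4}$$

Using the limiting multipliers, define a nonnegative matrix on oriented edges by

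$$(\mathbf Q\mathbf w)_{ji}=|\zeta_{ji}|\sum_{k\in\mathcal N(j)\setminus i}w_{kj}.$$

**Proposition A.3.** *If (A.1) holds and $\rho(\mathbf Q)<1$, then GaBP converges.*

*Proof.* The vector $\mathbf w=(\mathbf I-\mathbf Q)^{-1}\mathbf 1$ is positive and satisfies $\mathbf Q\mathbf w<\mathbf w$. By Proposition A.1, there are $\vartheta\in(0,1)$ and $n_0$ such that the multiplier of every message of depth greater than $n_0$ satisfies

$$|\zeta_{ji}|\sum_{k\ne i}w_{kj}\le\vartheta w_{ji}.$$

A fixed admissible schedule produces only finitely many messages of depth $n\le n_0$. Choose $C$ so that these satisfy $|e_{ji}|\le C\vartheta^nw_{ji}$. By (A.4) and induction on time, the same bound holds at every depth. Finally, use (A.4) and $|P_i|\ge\delta$. ∎

From now on in this appendix, pivots and precisions denote their limits.

### A.3 A local test for the spectral radius

The following is a weighted Cauchy–Schwarz estimate in the spirit of the Schur test.

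**Proposition A.4.** *Suppose that nonnegative numbers $y_{ij},y'_{ij}$ satisfy $\sum_jy_{ij}<1$ and $\sum_jy'_{ij}<1$ at every vertex. Suppose also that, for each ordered pair of neighbours,*

$$\frac{|A_{ij}|^2}{|p_{ij}p_{ji}|}\le\frac{y_{ij}}{1-y'_{ij}}\cdot\frac{y'_{ji}}{1-y_{ji}}.\tag{A.5}$$

*Then $\rho(\mathbf Q)<1$.*

*Proof.* Increase all the numbers slightly. They become positive, their sums stay below one, and (A.5) holds with a common factor $\vartheta<1$ on the right. For real $\mathbf w$, define

$$\|\mathbf w\|^2=\sum_i\frac1{|P_i|}\sum_j\frac{1-y'_{ij}}{y_{ij}}\,w_{ji}^2.$$

Since $P_ip_{ji}=p_{ij}p_{ji}-A_{ij}A_{ji}=P_jp_{ij}$, we have

$$\frac{|\zeta_{ji}|^2}{|P_i|}=\frac{|A_{ij}|^2}{|p_{ij}p_{ji}|\,|P_j|}.$$

It follows that

$$
\|\mathbf Q\mathbf w\|^2\le\vartheta\sum_j\frac1{|P_j|}\sum_i\frac{y'_{ji}}{1-y_{ji}}\Big(\sum_{k\ne i}w_{kj}\Big)^2
\le\vartheta\sum_j\frac1{|P_j|}\sum_iy'_{ji}\sum_{k\ne i}\frac{w_{kj}^2}{y_{jk}}\le\vartheta\|\mathbf w\|^2.
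$$

The second inequality is Cauchy–Schwarz with $\sum_{k\ne i}y_{jk}\le1-y_{ji}$. The third uses $\sum_{i\ne k}y'_{ji}\le1-y'_{jk}$. ∎

### A.4 Construction of the local weights

Put

$$u_{ij}=\frac{\operatorname{Re}\Lambda_{ji}+r_{ij}}{\operatorname{Re}P_i},\qquad u'_{ij}=\frac{\operatorname{Re}\Lambda_{ji}+c_{ij}}{\operatorname{Re}P_i}.$$

By Proposition A.2 and (A.1), these numbers are nonnegative, and $\sum_ju_{ij}<1$, $\sum_ju'_{ij}<1$.

In the variable $z=y/(1-y)$,

$$X_\xi=\frac{z(z+\xi)}{1+z^2},\qquad\frac{X_\xi}{1-X_\xi}=\frac{z(z+\xi)}{1-\xi z}.\tag{A.6}$$

Thus $X_\xi$ increases strictly from 0 to 1 as $z$ runs from 0 to $1/\xi$, where $1/0=\infty$, and it is at least one afterwards.

On a marked edge, define $y_{ij}=y'_{ij}\in[0,1)$ by $X_{\xi_{ij}}(y_{ij})=u_{ij}$. On an unmarked edge, put $y_{ij}=u_{ij}/\gamma_i$ and $y'_{ij}=u'_{ij}/\gamma_i$. We verify the hypotheses of Proposition A.4.

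**Vertices.** The marked $y_{ij}$ at $i$ have sum less than one. Otherwise, shrink them by a common factor so that their sum approaches one from below. The denominator in (5) then tends to zero, while the numerator is at least $1-\sum_{\rm marked}u_{ij}>0$. This contradicts $\gamma_i<\infty$.

We may therefore apply (5), and obtain

$$\gamma_i\sum_{\rm unmarked}y_{ij}<1-\sum_{\rm marked}u_{ij}\le\gamma_i\Big(1-\sum_{\rm marked}y_{ij}\Big).$$

Hence $\sum_jy_{ij}<1$. The same argument applies to $y'$.

**Unmarked edges.** Put $\alpha=|A_{ij}|$, $\alpha'=|A_{ji}|$, $\eta=1/\gamma_i$, $\lambda=\operatorname{Re}\Lambda_{ji}$ and $q=\operatorname{Re}p_{ij}$. We claim that

$$\frac{y_{ij}}{1-y'_{ij}}=\frac{\alpha+\eta\lambda}{q-\alpha'+(1-\eta)\lambda}\ge\frac{\alpha-|\Lambda_{ji}|}{|p_{ij}|-\alpha'}=\frac{\alpha}{|p_{ji}|}\cdot\frac{|p_{ji}|-\alpha'}{|p_{ij}|-\alpha'}.$$

All numerators are nonnegative and all denominators are positive. If $\lambda\le0$, compare numerators and denominators separately. If $\lambda>0$, Proposition A.2 gives

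$$\eta q\ge\max(\alpha,\alpha')\ge\eta\alpha'+(1-\eta)\alpha.$$

The left side of the claim is then at least $\alpha/(q-\alpha')$, which suffices.

The same argument at $j$ gives

$$\frac{y'_{ji}}{1-y_{ji}}\ge\frac{\alpha}{|p_{ij}|}\cdot\frac{|p_{ij}|-\alpha'}{|p_{ji}|-\alpha'}.$$

Multiplying the two bounds proves (A.5).

**Marked edges.** Write $\xi=\xi_{ij}$, $s=|S_{ij}|$, $h=|H_{ij}|$ and $\kappa=\xi s+\sqrt{1+\xi^2}\,h$. Set

$$p=\operatorname{Re}p_{ji},\quad p'=\operatorname{Re}p_{ij},\quad\zeta=\frac{|A_{ij}|}{|p_{ji}|},\quad\zeta'=\frac{|A_{ij}|}{|p_{ij}|},\quad\tau=\zeta\zeta',$$

$$\lambda=\zeta^2p-2h\zeta,\qquad\lambda'=\zeta'^2p'-2h\zeta'.$$

We have $p,p'>\kappa\ge h$, and hence $\lambda,\lambda'\ge-h$. By (A.3),

$$u_{ij}=\frac{\operatorname{Re}\Lambda_{ji}+\kappa}{\operatorname{Re}\Lambda_{ji}+p'}\ge\frac{\lambda+\kappa}{\lambda+p'},\qquad u_{ji}\ge\frac{\lambda'+\kappa}{\lambda'+p}.$$

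Suppose that (A.5) fails. Choose $z>y_{ij}/(1-y_{ij})$ and $z'>y_{ji}/(1-y_{ji})$ with $zz'=\tau$. By (A.6), $z(z+\xi)/(1+z^2)>u_{ij}$, and likewise for $z'$ and $u_{ji}$. Clearing denominators gives

$$
\begin{aligned}
\kappa(z+1/z)&<zp'-\lambda/z+\xi(p'+\lambda),\\
\kappa(z'+1/z')&<z'p-\lambda'/z'+\xi(p+\lambda').
\end{aligned}
$$

Multiply the first inequality by $\zeta'$, the second by $\zeta$, and add. By the arithmetic–geometric mean inequality, the left side is at least $2\kappa W$, where

$$W^2=(1+z^2)(1+z'^2)=(z+z')^2+(1-\tau)^2\ge(1+\tau)^2.$$

On the right, use $\zeta'\lambda/z=z'(\zeta p-2h)$ and $\zeta\lambda'/z'=z(\zeta'p'-2h)$. The right side equals

$$2h(z+z')+\xi\big[(1+\tau)(\zeta p+\zeta'p')-4h\tau\big].$$

Both $\zeta p$ and $\zeta'p'$ are at most $|A_{ij}|\le s+h$. This expression is therefore at most

$$2\xi s(1+\tau)+2h\big[z+z'+\xi(1-\tau)\big]\le2W\Big(\xi s+\sqrt{1+\xi^2}\,h\Big)=2\kappa W,$$

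where we used Cauchy–Schwarz. This contradicts the strict inequality, so (A.5) holds.

Proposition A.4 now gives $\rho(\mathbf Q)<1$, and Proposition A.3 proves Theorem 2.1. ∎

## B Optimality of the factor

We prove Theorem 2.2 using a class of matrices in which errors cannot cancel.

**Proposition B.1.** *Let $\mathbf A$ be real with positive diagonal, and let $G$ be bipartite. Suppose that the off-diagonal entries are nonnegative in the rows of one class and nonpositive in the rows of the other. Suppose also that $A_{ji}=-A_{ij}$ whenever $i\ne j$ and both entries are nonzero.*

*Then the precision messages converge to their only nonnegative fixed point. If $\mathbf Q\mathbf w\ge c\mathbf w$ for some $c>1$ and nonzero $\mathbf w\ge0$, then for $\mathbf b=\mathbf A\mathbf 1$ the estimates are unbounded. This holds for the flood schedule and for sequential sweeps that visit one class before the other.*

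*Proof.* Entries whose opposite entry is zero do not affect the precisions. Deleting them leaves a matrix satisfying (A.2), so Proposition A.1 gives convergence. The precision update preserves nonnegativity and reverses order. Any nonnegative fixed point therefore lies between the even and odd flood iterates, and equals their limit.

Take $\mathbf x^\star=\mathbf 1$. Initially $e_{ji}=A_{ij}$, so errors entering the same class share a sign. By (A.4), each flood step or half-sweep preserves this property. There is thus no cancellation in either sum in (A.4).

If $w_{ji}>0$, then $A_{ij}\ne0$. Hence initially $|\mathbf e|\ge C\mathbf w$ for some $C>0$. Let $\varepsilon_n>0$ be the least ratio of a current multiplier to its nonzero limit at step $n$. If the inputs of that step are bounded below in modulus by $C\mathbf w$, its outputs are bounded below by $c\varepsilon_nC\mathbf w$. Since $\varepsilon_n\to1$, the errors are unbounded. The $P_i$ are bounded, so the estimates are unbounded too. ∎

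*Proof of Theorem 2.2.* By (5) and continuity, there are $y_k>0$ such that

$$y_0:=1-\sum_{k=1}^\nu y_k>0,\qquad1-\sum_{k=1}^\nu X_{\xi_k}(y_k)>\gamma y_0.$$

Choose $\kappa>y_0$ so that the second inequality still holds with $\kappa$ in place of $y_0$. Let $\boldsymbol\Pi$ be the cyclic shift of order $\nu+2$, and put

$$D=1-\sum_{k=1}^\nu f(y_k),\qquad\mathbf B=\sum_{k=1}^\nu g(y_k)\boldsymbol\Pi^k,\qquad
\mathbf A=\begin{pmatrix}D\mathbf I&\mathbf B+\kappa\mathbf I\\-(\mathbf B+\kappa\boldsymbol\Pi^{\nu+1})^T&D\mathbf I\end{pmatrix}.$$

The powers $\boldsymbol\Pi^0,\dots,\boldsymbol\Pi^{\nu+1}$ have disjoint supports. For $1\le k\le\nu$, mark the edges coming from $\boldsymbol\Pi^k$ and give them weight $\xi_k$. Each row and each column has one unmarked off-diagonal entry, of modulus $\kappa$. The required inequality is

$$D>\sum_k\xi_kg(y_k)+\gamma\kappa,$$

which holds by construction. In particular, $D>0$. The determinant is a polynomial in $\kappa$ that is nonzero at $\kappa=0$, so we can also choose $\mathbf A$ invertible.

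Since $f(1-f)=g^2$, a nonnegative fixed point is given by $\Lambda=f(y_k)$ on marked edges of type $k$ and $\Lambda=0$ elsewhere. It has $P_i=1$. The multipliers have modulus $y_k/(1-y_k)$ on marked edges. On an unmarked edge they have modulus $\kappa$ in one direction and zero in the other.

Choose $\kappa'\in(y_0,\kappa)$, and give $\mathbf w$ the values $y_k$, $\kappa'$ and $0$ on these three kinds of oriented edges. The sum entering each vertex is $Y=1+\kappa'-y_0>1$. Since

$$\frac{y_k(Y-y_k)}{1-y_k}>y_k,\qquad\kappa Y>\kappa',$$

Proposition B.1 applies. ∎

## C Evaluation of the factor

This appendix proves Proposition 2.3. Put $t=1-2y$, and let primes denote derivatives in $y$. For every real $\xi$,

$$X_\xi(y)=\frac{(1-t)^2+\xi(1-t^2)}{2(1+t^2)},\qquad X'_\xi(y)=\frac{2(1-t^2)+4\xi t}{(1+t^2)^2},\qquad1-X_\xi(1-y)=X_{-\xi}(y).\tag{C.1}$$

In particular, $\max f'=2$, and $f$ is convex on $[0,1/2]$.

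**Part (a).** For one zero weight, the quotient in (5) is $(1+t)/(1+t^2)$, whose maximum is $(1+\sqrt2)/2$. For two zero weights, it is the difference quotient of $f$ between $y_2$ and $1-y_1$, whose supremum is 2.

**Part (b).** If $0\le y<1/2$ and $X'_\xi(y)=\mu$, eliminating $\xi$ from (C.1) gives

$$X_\xi(y)=y\,\phi_\mu(t),\qquad\phi_\mu(t)=\frac14\Big(\frac{\mu-2}t+\mu(1+t+t^2)+2\Big).\tag{C.2}$$

The function $\phi_\mu(t)$ is strictly increasing in $\mu$. For $0\le\mu\le2$ it is also increasing in $t\in(0,1]$, and $\phi_\mu(1)=\mu$.

The definitions (7) give

$$1<\gamma<2,\qquad\sum_k\theta_k=1,\qquad X'_{\xi_k}(\theta_k)=\gamma,\qquad\sum_k\theta_k\phi_\gamma(t_k)=1.$$

By (C.2), $\sum_kX_{\xi_k}(\theta_k)=1$.

*The weights are nonnegative.* Let $\theta=\max_k\theta_k$ and $\mu=f'(\theta)$. Apply (C.2) with $\xi=0$ to two indices attaining the maximum, and use $\phi_\mu\le\mu$ for the others. Convexity gives

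$$\sum_k\theta_k\phi_\mu(t_k)\le2f(\theta)+f'(\theta)(1-2\theta)\le2f(1/2)=1.$$

Hence $\gamma\ge\mu\ge f'(\theta_k)$, which means that $\xi_k\ge0$.

*The upper bound $\Gamma\le\gamma$.* We must show that

$$F=\gamma y_0+\sum_{k=1}^\nu X_{\xi_k}(y_k)\ge1$$

on the simplex $y_k\ge0$, $y_0+\dots+y_\nu=1$. Consider a minimizer of $F$.

Suppose first that $y_k\le1/2$ for all $k\ge1$. We use the identity

$$X_{\xi_k}(y)-X_{\xi_k}(\theta_k)-\gamma(y-\theta_k)=\frac{(t-t_k)^2}{2(1+t^2)}\Big(\gamma t+\frac{2-\gamma+\gamma t_k^2}{2t_k}\Big).$$

To verify it, multiply the left side by $2(1+t^2)$. The result is a cubic in $t$ with a double root at $t_k$, leading coefficient $\gamma$, and linear coefficient $\gamma-2$. These data determine the cubic. The right side is nonnegative for $t\ge0$, so summing over $k$ gives $F\ge1$.

Suppose instead that $y_j=1-r>1/2$ for some $j\ge1$. If $r=0$, then $F=1$. Otherwise, the partial derivatives of $F$ in all positive coordinates have a common value $\mu$. Another coordinate is positive and less than $1/2$, so $\mu\ge0$. Also, $\mu=X'_{-\xi_j}(r)\le2$. By (C.1) and (C.2),

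$$F-1=y_0\phi_\mu(1)+\sum_{k\ne0,j}y_k\phi_\mu(1-2y_k)-r\phi_\mu(1-2r)\ge0.$$

The inequality holds because the coordinates other than $y_j$ sum to $r$ and $\phi_\mu$ is increasing.

*The lower bound.* Take $y_k=s\theta_k$ in (5) and let $s\uparrow1$. The quotient tends to $\sum_k\theta_kX'_{\xi_k}(\theta_k)=\gamma$. ∎

## D Convergence of generalized GaBP

We prove Theorem 3.1. The rules (8) respect scalings, so assume (6).

### D.1 Precision and error messages

The computation tree of a region message is formed by gluing copies of large regions along copies of small ones. Each edge between small regions belongs to one large region, so the resulting matrix is an unwrapping.

By block elimination, each $\mathbf M$ in (8), and each matrix used to form an estimate, is a Schur complement of a finite unwrapping. Proposition A.1 shows that their inverses exist, have norm at most $1/\delta$, and converge as the depth grows. Hence $\mathbf Z$ and $\boldsymbol\Lambda_{Ll}$ converge. The further inverses written in Algorithm 2 of [4] exist for the same reason.

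Define

$$\mathbf e_{Ll}=\mathbf m_{Ll}-\boldsymbol\Lambda_{Ll}\mathbf x^\star_l+\mathbf A_{l\bar l}\mathbf x^\star_{\bar l},\qquad\mathbf E=\Big(\sum_{L'\ne L}\mathbf e_{L'l'}\Big)_{l'\subset\bar l}.$$

The vector multiplied by $\mathbf Z$ in the update of $\mathbf m_{Ll}$ equals $\mathbf M\mathbf x^\star_{\bar l}+\mathbf A_{\bar ll}\mathbf x^\star_l+\mathbf E$. Therefore

$$\mathbf e_{Ll}=\mathbf Z\mathbf E.\tag{D.1}$$

Likewise, the error of the estimate on $L$ is the inverse of its corrected matrix applied to the incoming errors.

### D.2 Summability of the inverse

Fix a small region $l_0$, and let $\mathbf B$ be the unwrapping given by the complete, possibly infinite, region tree rooted there. Its graph covers its image in $G$: each vertex has exactly one copy of each neighbour. Copy the limiting scalar quantities of Appendix A to this graph.

For a vertex $v$, let $m_{ji}$ be the sum of the products of the multipliers $\zeta$ along all non-backtracking walks that start at $v$ and end with the step $j\to i$. Non-backtracking walks with a prescribed start, or a prescribed end, correspond bijectively to such walks in $G$. Since $\rho(\mathbf Q)<1$, their total absolute weight is finite.

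Put $x_i=(\delta_{iv}+\sum_jm_{ji})/P_i$. Then $\mathbf x\in\ell^1\subset\ell^2$, and

$$m_{ji}=\zeta_{ji}(P_jx_j-m_{ij}).$$

For the two orientations of an edge, this is a linear system in $m_{ji},m_{ij}$ with determinant $1-\zeta_{ij}\zeta_{ji}=P_i/p_{ij}\ne0$. Substitution shows that its solution is $m_{ji}=\Lambda_{ji}x_i-A_{ij}x_j$. Summing over $j$ yields $(\mathbf B\mathbf x)_i=\delta_{iv}$.

Thus $(\mathbf B^{-1})_{iv}$ is $P_i^{-1}$ times the sum over non-backtracking walks from $v$ to $i$. In particular, every row of $\mathbf B^{-1}$ is absolutely summable.

### D.3 Contraction

Consider a path $l_0,L_1,l_1,\dots,L_n,l_n$ leading away from the root of the region tree. Let $\mathbf Z_k$ be block column $l_k$ of the limiting $\mathbf Z$ for the message $L_k\to l_{k-1}$. Then

$$\mathbf Z_1\cdots\mathbf Z_n=\Big(\mathbf A_{l_0l_0}+\sum_L\boldsymbol\Lambda_{Ll_0}\Big)(\mathbf B^{-1})_{l_0l_n}.$$

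On a finite truncation, this is block elimination with a right-hand side supported on $l_n$. Proposition A.1 justifies passage to the limit.

Distinct paths end at distinct copies of small regions. By Section D.2, the sum of $\|\mathbf Z_1\cdots\mathbf Z_n\|$ over paths of length $n$ therefore tends to zero. Fix $n$ so that it is below $1/4$ for every root $l_0$.

For messages of sufficiently large depth, the corresponding sum with the actual multipliers is below $1/2$. Apply (D.1) through $n$ levels. The error of such a message is at most half the largest error among its inputs $n$ levels below. Induction on time, as in Proposition A.3, gives geometric decay in the depth. ∎

## E The threshold for constant stencils

We prove Theorem 4.1. The sum $\sum_kt_k$ increases strictly in $\sigma$, from a value below $d-1$ to $d$, so $\sigma$ is well defined.

Put $\theta_k=(1-t_k)/2$. Then $2\sum_k\theta_k=1$ and $g(\theta_k)=a_k/\sigma$. The identity $y-f(y)=(1-2y)g(y)$ gives

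$$D_*=\sigma\Big(1-2\sum_kf(\theta_k)\Big).\tag{E.1}$$

After the similarity of Section 4, the matrix is $D\mathbf I$ plus a real skew-symmetric matrix whose entries in direction $k$ have modulus $a_k$.

### E.1 Sufficiency

Apply Proposition 2.3(b) to the list containing each $t_k$ twice. Mark every edge, and give direction $k$ the resulting weight $\xi_k$. All $\gamma_i$ are finite, including those at the boundary. The equality $2\sum_kX_{\xi_k}(\theta_k)=1$ and (E.1) give $2\sum_k\xi_ka_k=D_*$.

Scale rows and columns by $\prod_k\sin(\pi i_k/(n+1))$. This preserves skew-symmetry and turns (6) into

$$D>D_*\cos\frac\pi{n+1},$$

which holds when $D\ge D_*$.

### E.2 Necessity

Let $D<D_*$. By a similarity with signs, make all forward entries positive. Apply a second one, with signs $s_l$ depending on $l=\sum_ki_k$ and satisfying $s_ls_{l+1}=(-1)^l$. The off-diagonal entries of row $i$ now have sign $(-1)^l$, as Proposition B.1 requires. It remains to construct $\mathbf w$.

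The proof of Proposition A.1 also applies to the infinite lattice. There the limiting pivots $p_k>0$ depend only on the direction, and

$$P=D+2\sum_k\frac{a_k^2}{p_k},\qquad p_k=P-\frac{a_k^2}{p_k}>\frac{a_k^2}{p_k}.$$

Put $z_k=a_k/p_k<1$ and $y_k=z_k/(1+z_k)<1/2$. Then

$$g(y_k)=a_k/P,\qquad D=P\Big(1-2\sum_kf(y_k)\Big).$$

Both $f$ and $g$ increase strictly on $[0,1/2]$. If $P\ge\sigma$, then $y_k\le\theta_k$, and (E.1) gives $D\ge D_*$. Hence $P<\sigma$ and $2\sum_ky_k>1$.

Choose $0<\hat z_k<z_k$ with $2\sum_k\hat z_k/(1+\hat z_k)>1$. Then choose an integer $M$ so large that

$$\sum_k\frac{2\hat z_k\big(\cos\frac\pi{M+1}-\hat z_k\big)}{1-\hat z_k^2}\ge1.\tag{E.2}$$

Take a box of $M^d$ vertices at the centre of the grid. By Proposition A.1, there is $c>1$ such that, for all large $n$, the limiting multipliers satisfy $|\zeta_{ji}|\ge c\hat z_k$ whenever $j$ is in the box and $ji$ has direction $k$.

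Let $u$ be $\prod_k\sin(\pi i_k/(M+1))$ in the coordinates of the box, and zero outside. We use the vertex-to-edge substitution behind the Ihara–Bass formula (see [14]). On an edge of direction $k$, put

$$v_{ji}=\frac{\hat z_k(u_j-\hat z_ku_i)}{1-\hat z_k^2},\qquad\text{so that}\qquad v_{ji}=\hat z_k(u_j-v_{ij}).$$

For $j$ in the box, (E.2) gives $\sum_{q\in\mathcal N(j)}v_{qj}\ge u_j$. Consequently,

$$\hat z_k\sum_{q\in\mathcal N(j)\setminus i}v_{qj}\ge v_{ji}.$$

Let $w_{ji}=\max(v_{ji},0)$. This vector is positive on edges leaving the box and vanishes unless $j$ is in the box. The last inequality gives $\mathbf Q\mathbf w\ge c\mathbf w$, and Proposition B.1 completes the proof. ∎
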